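\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Ill-Tempered Language Model:\\ What Myopic Temperature Scaling Can and Cannot Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models are tempered one token at a time, and a recent counter-example shows that cooling can then increase the entropy of the text. We ask which laws this operation does obey. One is elementary: the probability of a text, raised to the power of the temperature, never decreases under cooling. We prove that it is essentially the only one. Any distributions of answers that obey it, prescribed at finitely many temperatures, are produced exactly by a single model. The number of texts per answer is polylogarithmic in the smallest target probability, and our bound on it is sharp. We deduce a classification, up to scale, of the curves that R\'enyi entropies can follow as the temperature varies. For orders $0<\alpha\le1$, every continuous curve is possible. For $\alpha>1$, the sole constraint is that dividing the temperature by $r$ multiplies the entropy by at most $(\alpha r-1)/(\alpha-1)$. For the Shannon entropy, we also give an exact classification. Finally, with $T$ tokens from a vocabulary of size $K$, we show that its largest possible increase is of order $T\log K\,\min\{1,\sqrt T\log K\log r\}$.
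\end{abstract}

\section{Introduction}

Temperature is the main control that users have over the randomness of a language model. Its effect on one softmax is well understood: cooling preserves the ranking of the outcomes and concentrates the distribution in the sense of majorisation, so that all R\'enyi entropies decrease \citep{marshall2011,dabah2025,mattei2026}.

A text, however, is produced by many softmaxes, each selected by the outcomes of the previous ones. \citet{mattei2026} exhibited a model of two binary tokens whose entropy falls, rises and falls again as it is cooled. Their example removes a guarantee, and leaves open what replaces it. Is the anomaly always small? Do other measures of diversity behave better? More generally, \emph{what does the output of a language model at one temperature imply about its output at another?}

Section \ref{sec:setup} sets up the problem and records one elementary inequality. Our \textbf{main contributions} are the following.
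\begin{itemize}
\item In Section \ref{sec:converse}, we prove a converse to this inequality. We estimate how many texts per answer a model needs in order to have prescribed answer distributions at several temperatures, and show that the upper bound is sharp.
\item In Section \ref{sec:renyi}, we classify R\'enyi entropies as functions of the temperature, both jointly and order by order. There is a threshold at order one: above it they obey exactly one inequality, and at or below it they obey none.
\item In Section \ref{sec:shannon}, we show that every positive lower semicontinuous function on a compact interval is exactly a Shannon entropy curve. For a given length and vocabulary, we find the largest increase that cooling can cause, up to absolute constants.
\end{itemize}

\textbf{Notation.} Logarithms are natural. The R\'enyi entropy of order $\alpha$ is $H_\alpha(q)=(1-\alpha)^{-1}\log\sum_y q(y)^\alpha$. It is nonincreasing in $\alpha$, and its limiting cases are the Shannon entropy $H=H_1$ and the min-entropy $H_\infty(q)=-\log\max_y q(y)$. We write $h$ for the binary entropy function, and fix an interval $I=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+<\infty$.

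\section{What is myopic temperature scaling?}
\label{sec:setup}

A language model $p$ assigns to each prefix $\bx_{<t}$ a distribution $p(\cdot|\bx_{<t})$ on a finite vocabulary. Zero probabilities are allowed. Generation stops at an end-of-text token, or after a fixed number of tokens. At inverse temperature $\beta>0$, the output has law
\begin{equation}
p'_\beta(\bx)=\prod_t p_\beta(x_t|\bx_{<t}),\qquad
p_\beta(a|\bx_{<t})=\frac{p(a|\bx_{<t})^\beta}{\sum_b p(b|\bx_{<t})^\beta}.
\end{equation}
This is the usual way of sampling, named \emph{myopic temperature scaling} by \citet{shih2023}. We only consider models that stop almost surely for every $\beta$. A \emph{text} is an output of positive probability, a property that does not depend on $\beta$. A model is \emph{finite} if it has finitely many texts.

\subsection{Which guarantee survives?}

Let $\beta_1<\beta_2$ and $r=\beta_2/\beta_1$. Directly from the definition,
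\begin{equation}
\label{eq:local}
p'_{\beta_2}(\bx)=\frac{p'_{\beta_1}(\bx)^r}{\prod_t\sum_a p_{\beta_1}(a|\bx_{<t})^r}.
\end{equation}
Each sum in the denominator is at most one, which proves the following.

\begin{proposition}[Cooling inequality]
\label{prop:cooling}
For every model and every text $\bx$, the function $\beta\mapsto p'_\beta(\bx)^{1/\beta}$ is nondecreasing.
\end{proposition}

Identity \eqref{eq:local} is standard, and we claim no credit for this consequence. Since it discards all the normalising constants, one might expect it to lose a great deal. We will see that it loses almost nothing.

\subsection{Earlier work on tempered texts}

The closest result to ours is the counter-example of \citet[Section 3.3]{mattei2026}. They explain it by the chain rule: cooling moves the first token towards a branch whose continuation is more uncertain. Section \ref{sec:shannon} builds on this mechanism.

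The gap between tempering tokens and tempering whole texts has been studied by \citet{shih2023} and \citet{kempton2025}. \citet{cao2025} relate it to the entropy of future tokens, and \citet{tomihari2026} express it through R\'enyi entropies of suffixes. \citet{skobelev2026} and \citet{srivastava2026} measure diversity by the probability of a collision, and state its monotonicity for a single softmax. Empirically, \citet{johnson2026} report that a coarse-grained entropy of generated texts passes through a maximum as the temperature rises. We are not aware of an earlier description of the set of possible behaviours, nor of a sharp bound on the failure of monotonicity.

\section{Which distributions can a model visit as it cools?}
\label{sec:converse}

Fix inverse temperatures $\beta_1<\dots<\beta_J$, with $J\ge2$, and \emph{target} distributions $q_1,\dots,q_J$ with full support on a finite set $\Y$ of \emph{answers}. Several texts may carry the same answer, as paraphrases or chains of reasoning do. We say that a model \emph{realises the targets with $C$ texts per answer} if there is a map $g$ from its texts to $\Y$ such that every answer has at most $C$ preimages, and $g(\bx)$ has law $q_j$ under $p'_{\beta_j}$ for all $j$.

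The number $C$ controls how closely the distribution of texts resembles the targets. Indeed, splitting each atom into at most $C$ pieces gives
\begin{equation}
\label{eq:sandwich}
H_\alpha(q_j)\le H_\alpha(p'_{\beta_j})\le H_\alpha(q_j)+\log C\qquad\text{for all }\alpha\in(0,\infty].
\end{equation}

\subsection{The cooling inequality is essentially the only constraint}

Let $C^\star$ be the smallest real number $C\ge1$ such that $(q_j(y)/C)^{1/\beta_j}$ is nondecreasing in $j$ for every $y$. Equivalently, it is the smallest $C\ge1$ such that
\begin{equation}
\label{eq:cstar}
q_i(y)^{r}\le C^{\,r-1}q_j(y)\qquad\text{for all $y$ and all $i<j$, where }r=\beta_j/\beta_i.
\end{equation}
Thus $C^\star=1$ exactly when the targets obey the cooling inequality. We also set
\begin{equation}
\rho=\min_{j<J}\frac{\beta_{j+1}}{\beta_j},\qquad q_{\min}=\min_{j,y}q_j(y),\qquad L=\lceil\log_2(4/q_{\min})\rceil.
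\end{equation}

\begin{theorem}
\label{th:main}
All targets can be realised, and the least number $C_{\min}$ of texts per answer satisfies
\begin{equation}
\label{eq:main}
C^\star\le C_{\min}\le C^\star\,(8JL)^{\rho/(\rho-1)}.
\end{equation}
The upper bound can be met with a vocabulary of two tokens. With a larger vocabulary, it can be met with texts of length at most $JL+1$.
\end{theorem}

The proof is in Appendix \ref{app:main}. To appreciate the bound, fix the temperatures and take targets that obey the cooling inequality, with $q_{\min}=e^{-n}$. Their entropies may be of order $n$. By \eqref{eq:sandwich}, one model reproduces all of them, at all orders and all $J$ temperatures, to within $O(\log n)$. Rankings are also free: if all target probabilities lie in some interval $[t^\rho,t]$, then $C^\star=1$, however the answers are reordered from one temperature to the next.

\paragraph{How does the model work?} A natural attempt is to toss $m$ biased coins, estimate the temperature, and answer accordingly. This multiplies the number of texts by $2^m$, and an error probability of order $q_{\min}$ requires $m$ of order $n$. The overhead is then as large as the entropies we want to control. We use instead a cascade of $J$ sieves, each of which offers many unlikely opportunities to stop and answer. The $j$th sieve catches the sampler at $\beta_j$, and lets colder samplers through. It does occasionally catch a colder sampler, but \eqref{eq:cstar} ensures that these mistakes fit under the colder target, answer by answer. They can therefore be compensated exactly.

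\subsection{The overhead cannot be reduced}

One might hope to remove the power of $L$ in \eqref{eq:main}, or to make it an additive term. Two answers and two temperatures are enough to rule out both.

\begin{proposition}
\label{prop:sharp}
Let $J=2$, $\Y=\{0,1\}$, $N\ge1$ and $e^{-N}\le\eta\le1/2$. Consider the targets with $q_1(1)=e^{-N}$ and $q_2(0)=\eta$. Then $L\le5N$, $C^\star\le\eta^{-1/(\rho-1)}$, and
\begin{equation}
C_{\min}\ge\eta^{-1/(\rho-1)}\,(N/4)^{\rho/(\rho-1)}.
\end{equation}
\end{proposition}

Throughout this family, the upper bound of Theorem \ref{th:main} is therefore attained up to a factor that depends only on $\rho$. The proof, in Appendix \ref{app:sharp}, allows arbitrary lengths and vocabularies.

\section{Entropy curves change nature at order one}
\label{sec:renyi}

Concatenating independent copies of a model multiplies all its entropies by the number of copies. It is thus natural to classify entropy curves up to a scale factor.

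\subsection{All orders at once}

The R\'enyi entropies of a finite model can be gathered in one function of $(\gamma,\beta)\in(0,\infty)\times I$:
\begin{equation}
\psi_p(\gamma,\beta)=\log\sum_{\bx}p'_\beta(\bx)^{\gamma/\beta}=\Big(1-\frac\gamma\beta\Big)H_{\gamma/\beta}(p'_\beta).
\end{equation}

\begin{theorem}
\label{th:surface}
A continuous function $\psi:(0,\infty)\times I\to\mathbb R$ is a locally uniform limit of functions $\lambda\psi_p$, with $\lambda>0$ and $p$ finite, if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] For each $\beta$, the function $\psi(\cdot,\beta)$ is convex and nonincreasing, $\gamma\mapsto\psi(\gamma,\beta)/\gamma$ is nonincreasing, and $\psi(\beta,\beta)=0$.
\item[(ii)] For each $\gamma$, the function $\psi(\gamma,\cdot)$ is nondecreasing.
\end{enumerate}
\end{theorem}

Condition (i) concerns one temperature at a time, and holds for any family of distributions. Condition (ii) is the cooling inequality summed over texts. Hence \emph{nothing else links the entropies at different temperatures}, at this scale. The proof is in Appendix \ref{app:surface}. It combines Theorem \ref{th:main} with the Legendre duality familiar from multifractal analysis \citep{halsey1986}.

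\subsection{One order at a time}

Call a continuous function $f:I\to[0,\infty)$ \emph{attainable at order $\alpha$} if it is a uniform limit of functions $\beta\mapsto\lambda H_\alpha(p'_\beta)$, with $\lambda>0$ and $p$ finite.

\begin{corollary}
\label{cor:curves}
If $0<\alpha\le1$, every continuous $f:I\to[0,\infty)$ is attainable at order $\alpha$. If $1<\alpha\le\infty$, such an $f$ is attainable if and only if
\begin{equation}
\label{eq:renyi}
f(\beta_2)\le\frac{\alpha r-1}{\alpha-1}\,f(\beta_1)\qquad\text{for all $\beta_1<\beta_2$ in $I$, where }r=\beta_2/\beta_1.
\end{equation}
For $\alpha=\infty$, the factor is to be read as $r$.
\end{corollary}

The proof is in Appendix \ref{app:curves}. The case $\alpha=2$ has a concrete meaning. Suppose that two independent samples from a model coincide with probability $c$. \emph{After halving the temperature, they coincide with probability at least $c^3$}, whatever the length and the vocabulary, and the exponent $3$ cannot be improved.

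\paragraph{Are huge vocabularies responsible?} No: the approximating models can be taken with two tokens. Padding one of them to a fixed length and repeating it independently gives a binary finite-state generator with the same curve up to scale, and with entropies that grow linearly in the length. Its entropy per token may be small, however. For the Shannon entropy, the next section removes this restriction.

\section{The Shannon entropy can do anything, but not at any speed}
\label{sec:shannon}

\subsection{An exact classification}

At order one, we can dispense with both the scale factor and the approximation.

\begin{theorem}
\label{th:exact}
Let $f:I\to[0,\infty]$. There is a model with $H(p'_\beta)=f(\beta)$ for all $\beta\in I$ if and only if either $f\equiv0$, or $f$ is lower semicontinuous and everywhere positive.
\end{theorem}

These models rely on rare and very long texts. Universality does not depend on that feature, since it also holds asymptotically at fixed length.

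\begin{proposition}
\label{prop:fixed}
Let $K\ge2$ and let $f:I\to[0,\log K]$ be continuous. For each $T$, there is a model of length $T$ on $K$ tokens such that $H(p'_\beta)/T\to f(\beta)$ uniformly on $I$ as $T\to\infty$.
\end{proposition}

Both results are proved in Appendix \ref{app:exact}. Here the natural attempt of Section \ref{sec:converse} works, and the model uses its first tokens as a thermometer. The analytic device is Bernstein approximation, followed by successive corrections as in the Bernoulli factory of \citet{keane1994}. That the temperature can be estimated from a text is also known in practice \citep{mikhaylovskiy2026}.

\subsection{How much entropy can cooling create?}

Consider a model of length $T$, and draw $\bx$ from $p'_\beta$. Let $A=\sum_tH(p_\beta(\cdot|\bx_{<t}))$ be the sum of the next-token entropies met along the way, and let $D=-\log p'_\beta(\bx)-A$. A standard score-function computation gives the following.

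\begin{lemma}
\label{lem:derivative}
We have $\displaystyle\frac{dH(p'_\beta)}{d\log\beta}=-\Var(D)-\Cov(D,A)$.
\end{lemma}

For one token, $A$ is constant and we recover Proposition 2 of \citet{mattei2026}. In general, the derivative can be positive only if $\Var(A)>\Var(D)$. The second variance is at most linear in $T$, while the first can be quadratic. This imbalance determines the worst case.

\begin{theorem}
\label{th:rise}
There is an absolute constant $c>0$ with the following property. Let $T,K\ge2$, $\beta_1<\beta_2$ and $r=\beta_2/\beta_1$, and set $\Delta=T\log K\,\min\{1,\sqrt T\log K\log r\}$. Then
\begin{equation}
c\,\Delta\le\sup_p\big[H(p'_{\beta_2})-H(p'_{\beta_1})\big]\le\tfrac32\,\Delta,
\end{equation}
where the supremum is over models of length $T$ on $K$ tokens.
\end{theorem}

Thus \emph{cooling by a relative amount $1/(\sqrt T\log K)$ can create a constant fraction of the maximal entropy}, and cooling by much less cannot. By continuity, the supremum is the same for models with full support. The proofs are in Appendix \ref{app:rise}. The lower bound uses tokens with one high logit and many equal low ones. This spectrum is known to maximise the heat capacity \citep{reeb2015} and to make the best thermometer \citep{correa2015}.

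\section{Discussion}

For a classifier, the output at one temperature determines the output at all others, and the entropies are ordered. For a language model, we have shown that little survives besides the cooling inequality. It controls the entropies of order greater than one, and leaves the others free.

These are statements about all autoregressive models, and we make no claim that trained networks come close to the extremal ones. They show that a stronger guarantee has to use some property of the architecture or of the training. Two quantitative questions remain open. One is the best constant in Theorem \ref{th:rise}. The other is to classify, for $\alpha\ne1$ and a fixed vocabulary, the entropies per token without a free scale factor.

Two practical lessons can be drawn.
\begin{itemize}
\item \emph{The choice of a diversity measure matters.} The collision entropy at one temperature bounds its values at all lower temperatures, independently of length and vocabulary. The Shannon entropy gives no such bound.
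\item \emph{Longer texts call for finer temperature sweeps.} To exclude large entropy peaks between grid points without further assumptions, the spacing in $\log\beta$ has to shrink like $1/(\sqrt T\log K)$.
\end{itemize}

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem \ref{th:main} (realising prescribed distributions)}
\label{app:main}

\paragraph{Lower bound.} Take a realisation with $C$ texts per answer. For $i<j$ and $r=\beta_j/\beta_i$, Proposition \ref{prop:cooling} and the convexity of $u\mapsto u^r$ give
\[
q_j(y)=\sum_{g(\bx)=y}p'_{\beta_j}(\bx)\ge\sum_{g(\bx)=y}p'_{\beta_i}(\bx)^r\ge C^{1-r}q_i(y)^r.
\]
This is \eqref{eq:cstar}, so $C\ge C^\star$.

\paragraph{A family of models.} Let $M=\lceil2C^\star(8JL)^{1/(\rho-1)}\rceil$. Let $\mathcal A$ be the set of tuples $a=(a_1,\dots,a_J)$ of distributions on $\Y$ such that $q_j/2\le a_j\le2q_j$ for all $j$. It is nonempty, compact and convex. To each $a\in\mathcal A$ we attach a model with two tokens, ``continue'' and ``stop''.

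A \emph{round of type $j$} has one step for each pair $(y,m)\in\Y\times\{1,\dots,M\}$, taken in a fixed order. A text that stops at step $(y,m)$ has answer $y$. We choose the logits so that, at inverse temperature $\beta_j$, the odds of stopping at this step are
\begin{equation}
\label{eq:odds}
o_j(y,m)=\frac{a_j(y)/(2M)}{1-\sum_{(y',m')\le(y,m)}a_j(y')/(2M)}\le\frac{a_j(y)}M.
\end{equation}
At inverse temperature $\beta$, the odds are then $o_j(y,m)^{\beta/\beta_j}$. Conditionally on reaching such a round, we have two properties.
\begin{enumerate}
\item[(a)] At $\beta_j$, the model stops at $(y,m)$ with probability $a_j(y)/(2M)$, because the probabilities of continuing telescope. So it stops during the round with probability $1/2$, and its answer then has law $a_j$.
\item[(b)] At any $\beta$, it stops at $(y,m)$ with probability at most $(a_j(y)/M)^{\beta/\beta_j}$, because a probability is at most the corresponding odds.
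\end{enumerate}
The model runs $L$ rounds of type $1$, then $L$ rounds of type $2$, and so on up to type $J$. If it survives them all, it stops with a fixed arbitrary answer. The number of texts per answer is at most
\[
JLM+1\le3JL\,C^\star(8JL)^{1/(\rho-1)}+1\le C^\star(8JL)^{\rho/(\rho-1)}.
\]

\paragraph{Mistakes fit under the target.} Let $e_j(y)$ be the probability, at $\beta_j$, of stopping with answer $y$ outside the rounds of type $j$. Fix $i<j$, and let $r=\beta_j/\beta_i\ge\rho$. By (b), \eqref{eq:cstar} and the choice of $M$, the rounds of type $i$ contribute at most
\[
LM\Big(\frac{2q_i(y)}M\Big)^r\le2L\Big(\frac{2C^\star}M\Big)^{r-1}q_j(y)\le2L\Big(\frac{2C^\star}M\Big)^{\rho-1}q_j(y)\le\frac{q_j(y)}{4J}.
\]
By (a), the probability of going beyond the rounds of type $j$ is at most $2^{-L}\le q_j(y)/4$. Adding these contributions, we obtain
\begin{equation}
\label{eq:mistakes}
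0\le e_j(y)\le q_j(y)/2\qquad\text{for all $a\in\mathcal A$, all $j$ and all $y$.}
\end{equation}

\paragraph{Exact compensation.} By (a), the answer at $\beta_j$ has law $\lambda_ja_j+e_j$, where $\lambda_j=1-\sum_ye_j(y)\in[1/2,1]$. Define
\[
\Phi(a)=\Big(\frac{q_j-e_j}{\lambda_j}\Big)_{1\le j\le J}.
\]
Each component sums to one and, by \eqref{eq:mistakes}, lies between $q_j/2$ and $2q_j$. The $e_j$ depend continuously on $a$, so $\Phi$ is a continuous map from $\mathcal A$ to itself. By Brouwer's theorem it has a fixed point, at which $\lambda_ja_j+e_j=q_j$ for all $j$.

\paragraph{Short texts.} Alternatively, replace each round of type $j$ by a single step. At $\beta_j$, give weight $1$ to ``continue'' and weight $a_j(y)/M$ to a token $(y,m)$, which is followed by the end of the text. Properties (a) and (b) still hold, so the rest of the proof is unchanged. The length is at most $JL+1$. \qed

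\section{Proof of Proposition \ref{prop:sharp} (sharpness of the overhead)}
\label{app:sharp}

We have $q_{\min}=e^{-N}$, so $L\le3+N/\log2\le5N$. Both values of $q_2$ are at least $\eta$, so \eqref{eq:cstar} holds with $C^{\rho-1}=1/\eta$.

Take a realisation with $C$ texts per answer. Its prefixes of positive probability form a finite tree, whose leaves are the texts. Write $P_1$ and $P_2$ for probabilities at $\beta_1$ and $\beta_2$. For a node $\nu$, let
\[
v(\nu)=P_2(\nu)^{1/\rho}\ge P_2(\nu),\qquad w(\nu)=P_1(\text{answer }0\mid\nu).
\]
For an internal node, let $S_\nu=\sum_aP_2(a|\nu)^{1/\rho}\ge1$, so that $P_1(a|\nu)=P_2(a|\nu)^{1/\rho}/S_\nu$. This has two consequences. The first is
\begin{equation}
\label{eq:klstep}
\KL\big(P_2(\cdot|\nu)\,\|\,P_1(\cdot|\nu)\big)=\log S_\nu-(1-1/\rho)H(P_2(\cdot|\nu))\le S_\nu-1.
\end{equation}
The second is $\sum_av(\nu a)w(\nu a)=S_\nu v(\nu)w(\nu)$. Telescoping this identity over the tree yields
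\begin{equation}
\label{eq:telescope}
\sum_{g(\bx)=0}P_2(\bx)^{1/\rho}=1-e^{-N}+\sum_{\nu\text{ internal}}v(\nu)w(\nu)(S_\nu-1).
\end{equation}

Now interrupt the generation at the first node where $w\le1/2$ or where the text ends. Let $\mathcal E$ be the event that $w\le1/2$ at that node. It contains the event that the answer is $1$, so $P_2(\mathcal E)\ge1/2$. Given $\mathcal E$, the answer is $1$ with $P_1$-probability at least $1/2$, so $P_1(\mathcal E)\le2e^{-N}$. Let $\kappa$ be the Kullback--Leibler divergence of the law of the interrupted prefix under $P_2$ from its law under $P_1$. By data processing,
\[
\kappa\ge P_2(\mathcal E)\log\frac1{P_1(\mathcal E)}-\log2\ge\frac N2-\frac32\log2.
\]
By the chain rule and \eqref{eq:klstep}, $\kappa\le\sum P_2(\nu)(S_\nu-1)$, where the sum is over the nodes that come strictly before the interruption. These nodes have $w>1/2$, so the last sum in \eqref{eq:telescope} is at least $\kappa/2$. H\"older's inequality now gives
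\[
C^{1-1/\rho}\eta^{1/\rho}\ge\sum_{g(\bx)=0}P_2(\bx)^{1/\rho}\ge1-e^{-1}+\frac N4-\frac34\log2\ge\frac N4,
\]
which rearranges to the claim. \qed

\section{Proof of Theorem \ref{th:surface} (all orders at once)}
\label{app:surface}

\paragraph{Necessity.} The function $\psi_p(\cdot,\beta)$ is the logarithm of a sum of nonincreasing exponentials. It is therefore convex and nonincreasing, and it vanishes at $\gamma=\beta$. Moreover, $\psi_p(\gamma,\beta)/\gamma=\beta^{-1}\log\|p'_\beta\|_{\gamma/\beta}$ is nonincreasing in $\gamma$. Condition (ii) follows from Proposition \ref{prop:cooling}. All these properties are preserved by scaling and by limits.

\paragraph{Sufficiency.} Fix a grid $\beta_-=\beta_1<\dots<\beta_J=\beta_+$, and a finite set $\Gamma\subset(0,\infty)$ that contains all the $\beta_j$. There are $B=J|\Gamma|$ pairs $b=(i_b,\gamma_b)\in\{1,\dots,J\}\times\Gamma$. For each of them, let $\gamma\mapsto s_b-u_b\gamma$ be the right tangent to $\psi(\cdot,\beta_{i_b})$ at $\gamma_b$. The right derivative of $\psi(\gamma,\beta_{i_b})/\gamma$ at $\gamma_b$ equals $-s_b/\gamma_b^2$, so $s_b\ge0$. By convexity and (ii),
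\begin{equation}
\label{eq:tangent}
s_b-u_b\gamma\le\psi(\gamma,\beta_j)\qquad\text{for all $\gamma>0$ and $j\ge i_b$},
\end{equation}
with equality when $b=(j,\gamma)$. Choose $U\ge\max_bu_b$ so large that $s_b-U\gamma\le\psi(\gamma,\beta_1)$ for all $b$ and all $\gamma\in\Gamma$.

For an integer $n\ge2$, let $\Y$ be a disjoint union of blocks $\Y_b$ of sizes $\lceil e^{ns_b}\rceil\le2e^{ns_b}$. For $y\in\Y_b$, set
\[
w_j(y)=\begin{cases}e^{-n\beta_jU}&\text{if }j<i_b,\\ e^{-n\beta_ju_b}&\text{if }j\ge i_b.\end{cases}
\]
By \eqref{eq:tangent} and the choice of $U$, for all $j$ and all $\gamma\in\Gamma$,
\begin{equation}
\label{eq:powersum}
e^{n\psi(\gamma,\beta_j)}\le\sum_yw_j(y)^{\gamma/\beta_j}\le2B\,e^{n\psi(\gamma,\beta_j)}.
\end{equation}
Taking $\gamma=\beta_j$ shows that $W_j=\sum_yw_j(y)$ lies in $[1,2B]$. We use the targets $q_j=w_j/W_j$.

The quantity $w_j(y)^{1/\beta_j}$ is nondecreasing in $j$. For $i<j$ and $r=\beta_j/\beta_i$, it follows that $q_i^r\le w_i^r\le w_j\le2Bq_j$. Hence $C^\star\le(2B)^{1/(\rho-1)}$. Since $L=O(n)$, Theorem \ref{th:main} provides a finite model $p$ that realises the targets with $n^{O(1)}$ texts per answer. By \eqref{eq:sandwich} and \eqref{eq:powersum},
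\[
\psi_p(\gamma,\beta_j)=n\,\psi(\gamma,\beta_j)+O(\log n)\qquad\text{for all $j$ and all $\gamma\in\Gamma$},
\]
with constants that depend only on $\psi$ and the grids.

Both $\psi_p/n$ and $\psi$ are nonincreasing in $\gamma$ and nondecreasing in $\beta$. On a cell of the grid, both lie between their values at the same two opposite corners. Their difference on the cell is thus at most the oscillation of $\psi$ there, plus $O(n^{-1}\log n)$. Given a compact subset of $(0,\infty)\times I$, we make the first term small by choosing fine grids that cover it, and then the second by choosing $n$ large. \qed

\section{Proof of Corollary \ref{cor:curves} (one order at a time)}
\label{app:curves}

\paragraph{Necessity of \eqref{eq:renyi}.} For $1<\alpha<\infty$, Proposition \ref{prop:cooling} gives $\sum_{\bx}p'_{\beta_2}(\bx)^\alpha\ge\sum_{\bx}p'_{\beta_1}(\bx)^{\alpha r}$. Therefore
\[
(\alpha-1)H_\alpha(p'_{\beta_2})\le(\alpha r-1)H_{\alpha r}(p'_{\beta_1})\le(\alpha r-1)H_\alpha(p'_{\beta_1}).
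\]
For $\alpha=\infty$, apply the proposition to the most likely text at $\beta_1$. The inequality is preserved by scaling and by limits.

\paragraph{Sufficiency.} For $\alpha\notin\{1,\infty\}$, it is enough to find $\psi$ as in Theorem \ref{th:surface} with $\psi(\alpha\beta,\beta)=(1-\alpha)f(\beta)$. Both of our choices are continuous. Each is a maximum of affine functions of $\gamma$ with nonnegative intercepts and nonpositive slopes, over a set that grows with $\beta$. Conditions (i) and (ii) are then automatic, except for $\psi(\beta,\beta)=0$.

If $1<\alpha<\infty$, take
\[
\psi(\gamma,\beta)=\max_{b\in[\beta_-,\beta]}f(b)\,(1-\gamma/b).
\]
At $\gamma=\beta$, all terms are nonpositive and the term $b=\beta$ vanishes. At $\gamma=\alpha\beta$, condition \eqref{eq:renyi} says precisely that the maximum is attained at $b=\beta$.

If $0<\alpha<1$, we may assume by density that $f$ is Lipschitz, with constant $\Lambda$. Choose $U\ge\max f$ with $\alpha U\ge\beta_+\Lambda$, and take
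\[
\psi(\gamma,\beta)=\max\Big\{0,\ \max_{b\in[\beta_-,\beta]}\big[(1-\alpha)f(b)+U(\alpha-\gamma/b)\big]\Big\}.
\]
At $\gamma=\beta$, the bracket is at most $(1-\alpha)(f(b)-U)\le0$. At $\gamma=\alpha\beta$, it equals $(1-\alpha)f(b)-\alpha U(\beta-b)/b$. This is at most $(1-\alpha)f(\beta)$, with equality at $b=\beta$.

If $f$ satisfies \eqref{eq:renyi} at order $\infty$, then it does so at every finite order $\alpha>1$, because $(\alpha r-1)/(\alpha-1)\ge r$. We conclude by letting $\alpha\to\infty$ in $(1-1/\alpha)H_\alpha\le H_\infty\le H_\alpha$.

Finally, the case $\alpha=1$ is Proposition \ref{prop:fixed}, applied to a positive multiple of $f$. \qed

\section{Proofs of Theorem \ref{th:exact} and Proposition \ref{prop:fixed} (Shannon entropy curves)}
\label{app:exact}

A \emph{thermometer of size $m$} consists of $m$ independent binary tokens, equal to $1$ with probability $\pi_\beta=1/(1+e^\beta)$ at inverse temperature $\beta$. Let $\hat\beta_m$ be the point $b\in I$ for which $\pi_b$ is closest to the observed frequency of ones. By Chebyshev's inequality and uniform continuity,
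\begin{equation}
\label{eq:bernstein}
\E_\beta[\phi(\hat\beta_m)]\to\phi(\beta)\quad\text{uniformly on $I$, for every continuous $\phi:I\to\mathbb R$.}
\end{equation}
Follow the thermometer by $\ell(\hat\beta_m)$ independent tokens that are uniform on $K$ symbols, where $\ell$ takes nonnegative integer values. Tempering does not affect uniform tokens. By the chain rule, the resulting entropy is
\begin{equation}
\label{eq:gadget}
m\,h(\pi_\beta)+\E_\beta[\ell(\hat\beta_m)]\log K.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Take $m=\lfloor\sqrt T\rfloor$ and $\ell(b)=\lfloor(T-m)f(b)/\log K\rfloor$, and pad deterministically to length $T$. The claim follows from \eqref{eq:bernstein} and \eqref{eq:gadget}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The entropy is a countable sum of nonnegative continuous functions of $\beta$, so it is lower semicontinuous. If it vanishes at one point, the model has a single text and it vanishes everywhere.

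Conversely, let $f$ be positive and lower semicontinuous. It is bounded away from zero on $I$. Let $\varepsilon_\beta=1/(1+e^{\beta E})$, with $E$ so large that
\[
F(\beta)=\frac{f(\beta)-h(\varepsilon_\beta)}{\varepsilon_\beta}-2\log2\ge1\qquad\text{on }I.
\]
Being lower semicontinuous, $F$ is the pointwise limit of finite continuous functions $1\le F_1\le F_2\le\cdots$.

The model stops at once with probability $1-\varepsilon_\beta$. Otherwise, it emits fair bits until the first $1$. This takes $k$ bits with probability $2^{-k}$, a law of entropy $2\log2$. If $k=k_n$, for a sequence $k_1<k_2<\cdots$ chosen below, it then runs a thermometer of size $m_n$, emits $\ell_n(\hat\beta_{m_n})$ fair bits, and stops. For other values of $k$, it stops immediately. This model stops almost surely, and
\[
H(p'_\beta)=h(\varepsilon_\beta)+\varepsilon_\beta\Big(2\log2+\sum_nG_n(\beta)\Big),\qquad
G_n(\beta)=2^{-k_n}\Big(m_nh(\pi_\beta)+\E_\beta[\ell_n(\hat\beta_{m_n})]\log2\Big).
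\]
It remains to arrange that $\sum_nG_n=F$.

Write $\Sigma_n=G_1+\dots+G_n$, with $\Sigma_0=0$. Suppose inductively that $R_n=F_n-\Sigma_{n-1}$ is continuous and positive. By \eqref{eq:bernstein}, we can choose $m_n$ such that $\frac45R_n(\beta)\le\E_\beta[R_n(\hat\beta_{m_n})]\le\frac65R_n(\beta)$ on $I$. With $\ell_n=\lceil\frac58\,2^{k_n}R_n/\log2\rceil$, we get
\[
\tfrac12R_n\le G_n\le\tfrac34R_n+2^{-k_n}(m_n+1)\log2<R_n,
\]
provided that $k_n$ is large enough. Thus $R_{n+1}$ is again continuous and positive, and
\[
\tfrac12(\Sigma_{n-1}+F_n)\le\Sigma_n<F_n.
\]
The limit $\Sigma$ of the $\Sigma_n$ therefore satisfies $\Sigma\le F$, as well as $\Sigma\ge F$ wherever $\Sigma$ is finite. Hence $\Sigma=F$.
\end{proof}

\section{Proofs of Lemma \ref{lem:derivative} and Theorem \ref{th:rise} (the largest increase)}
\label{app:rise}

\paragraph{The derivative.} Let $s_t=-\log p_\beta(x_t|\bx_{<t})$ and $D_t=s_t-\E[s_t|\bx_{<t}]$, so that $D=\sum_tD_t$ and $\E[D]=0$. Differentiating the softmax gives $\beta\,\partial_\beta\log p_\beta(x_t|\bx_{<t})=-D_t$. Hence
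\[
\frac{dH(p'_\beta)}{d\log\beta}=\E\big[-\log p'_\beta(\bx)\cdot\beta\,\partial_\beta\log p'_\beta(\bx)\big]=-\E[(D+A)D],
\]
which is Lemma \ref{lem:derivative}.

\paragraph{Upper bound.} There are at most $K$ tokens, so $\Pr(s_t>\log K+u\mid\bx_{<t})\le e^{-u}$ for $u\ge0$. It follows that
\[
\E[D_t^2]\le\E[s_t^2]\le\log^2K+2\log K+2\le9\log^2K.
\]
The $D_t$ are martingale differences, so $\Var(D)\le9T\log^2K$. Also $0\le A\le T\log K$, so $\Var(A)\le(T\log K)^2/4$. By Lemma \ref{lem:derivative} and the Cauchy--Schwarz inequality,
\[
\frac{dH(p'_\beta)}{d\log\beta}\le\tfrac32T^{3/2}\log^2K.
\]
Integrating, and using also $0\le H\le T\log K$, gives the upper bound.

\paragraph{Lower bound.} We use a special case of \citet[Theorem 1]{kontorovich2024}: for distributions $P,Q$ on a finite set and every $m\ge1$, the total variation distance satisfies
\begin{equation}
\label{eq:tv}
\TV(P^{\otimes m},Q^{\otimes m})\ge\tfrac16\min\{1,\sqrt m\,\TV(P,Q)\}.
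\end{equation}
After rescaling the logits, we may assume that $\beta_1=1$ and $\beta_2=r$. Set
\[
m=\lfloor T/2\rfloor,\qquad E=\min\Big\{\frac{\log K}{24r},\frac1{(r-1)\sqrt m}\Big\},\qquad k=\lfloor e^E\rfloor,\qquad d=(r-1)E.
\]
Then $1\le k\le K-1$ and $\sqrt m\,d\le1$. The first $m$ tokens are independent. Each has one symbol of logit $0$ and $k$ symbols of logit $-E$, the others being forbidden. Let $\theta_\beta$ be the total probability of these $k$ symbols.

For $\beta\in[1,r]$, the odds $\theta_\beta/(1-\theta_\beta)=ke^{-\beta E}$ lie in $[1/(2e),1]$, so $\theta_\beta(1-\theta_\beta)\ge1/8$. Since $\partial_\beta\theta_\beta=-E\theta_\beta(1-\theta_\beta)$, we get $\theta_1-\theta_r\ge d/8$. By \eqref{eq:tv}, some event $\mathcal E$ that depends on the first $m$ tokens satisfies
\[
p'_r(\mathcal E)-p'_1(\mathcal E)\ge\sqrt m\,d/48.
\]
Let the last $T-m$ tokens be independent and uniform if $\mathcal E$ occurs, and deterministic otherwise. By Lemma \ref{lem:derivative} for a single token, each of the first $m$ tokens loses an entropy of
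\[
\int_1^r\beta E^2\theta_\beta(1-\theta_\beta)\,d\beta\le\frac{rEd}4\le\frac{d\log K}{96}.
\]
Since $1\le m\le T/2$, the chain rule gives
\[
H(p'_r)-H(p'_1)\ge\frac T2\log K\,\frac{\sqrt m\,d}{48}-\frac T2\,\frac{d\log K}{96}\ge\frac{T\log K}{192}\,\sqrt m\,d.
\]
Finally, $\sqrt m\,d=\min\{1,\sqrt m\,(1-1/r)\log K/24\}$. We have $m\ge T/3$, $1-1/r\ge\frac12\min\{1,\log r\}$ and $\sqrt T\log K\ge\sqrt2\log2$. Therefore $\sqrt m\,d$ is at least an absolute constant times $\min\{1,\sqrt T\log K\log r\}$. \qed

\end{document}
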